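# Adding Continued Fractions: What One CoFrNet Ladder Can Approximate and Why Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A CoFrNet is a linear combination of ladders, which are continued fractions with unit numerators and affine partial denominators. We ask which rational functions a given number of ladders can approximate arbitrarily well at a fixed depth. Two ladders reach every rational function without poles on the input cube, and they simulate any number of ladders with polynomial overhead. One ladder reaches exactly those functions whose Euclidean algorithm terminates. When the numerator and denominator share a complex zero, as they generically do in two or more variables, one ladder needs depth $\Theta(\log(1/\delta))$ for error $\delta$. This already happens for a sum of two ladders of depth one. The lower bound allows arbitrary weights and comes from a Liouville-type inequality for continuants. Versions of it hold for the clipped reciprocal activation and for ladders with affine numerators.

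## 1 Introduction

> "… continued fractions are not only perfectly amenable to arithmetic, they are amenable to perfect arithmetic."

With this promise Gosper introduced his algorithms for adding and multiplying numbers given as continued fractions [10]. The CoFrNet architecture of Puri et al. [16] also adds continued fractions. Its building block is the ladder $a_0+\frac{1}{a_1+\frac{1}{a_2+\cdots}}$, where each $a_k$ is an affine function of the input $x\in\mathbb R^p$, and its output is a linear combination of ladders. Is this last step needed, or could one deeper ladder do the addition itself?

Universal approximation does not settle this, since it lets the depth grow as the error shrinks. Exact representation is too strict a test, since ladders of fixed depth converge to functions, such as $x_1^2$, that no ladder equals. We therefore ask: *which rational functions can $L$ ladders approximate to every accuracy at one fixed depth, and what do the others cost?*

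The answer is visible in the function

$$
\frac1{1+x_1}+\frac1{1+x_2},\qquad x\in[0,1]^2. \tag{1}
$$

Two ladders of depth one compute it exactly. We prove that the best error of one ladder of depth $d$ is $e^{-\Theta(d)}$, the same order as for polynomials of degree $d$. The cause is the point $(-1,-1)$, outside the domain, where the numerator and denominator of (1) both vanish.

In general, one ladder works at fixed depth exactly when the target is a finite continued fraction with *polynomial* partial denominators (Theorem 4). Two ladders always work (Theorem 2). Our main tool is a lower bound on how well a ladder can approximate a quotient of polynomials with a common zero (Theorem 3). It gives the exact order of the depth for generic targets. For the exceptional targets that have neither a common zero nor a finite expansion, we prove that the depth is unbounded but do not determine its order.

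## 2 Related Work

**Continued Fraction and Rational Networks.** Puri et al. [16] prove universal approximation using arbitrarily many ladders with affine numerators. Later work applies ladders to generative modeling and evaluates them as ratios of continuants [8, 14]. Approximation results are known for a related continued fraction model [19] and for networks with rational activations [4, 17]. To our knowledge, these works do not separate one ladder from several.

**Width-Two Branching Programs.** Continuants are entries of products of $2\times2$ matrices. Allender and Wang [2] showed that such products, with affine entries, cannot compute every polynomial. Bringmann, Ikenmeyer and Zuiddam [5] showed that this obstruction disappears when limits are allowed, and Dutta et al. [9] obtained linear length for univariate polynomials. Our upper bounds build on [5], which also readily implies that one ladder is universal. Our lower bounds show that for *ratios* of entries an obstruction survives passage to the limit.

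**Elementary Matrices.** Cohn [7] found a matrix in $SL_2(\mathbb R[x_1,x_2])$ that is not a product of elementary matrices. His leading-term obstruction, which Park [15] made algorithmic, concerns exact factorization. It does not pass directly to limits, where leading terms can disappear. Abramenko [1] and Ionin and Semidetnov [11] obtain further exact obstructions from discrete valuations. Ivarsson and Kutzschebauch [12] factor Cohn's matrix using entire functions, and we use their formula in Corollary 1. We add a quantitative obstruction to *approximate* factorization, with the optimal order in the number of factors in the common-zero case.

## 3 Preliminaries

The domain is $\chi=[0,1]^p$, and polynomials are real unless stated otherwise. Given polynomials $a_k,b_k$, define column vectors $v_k=(P_k,Q_k)$ by

$$
v_{-1}=(1,0),\qquad v_0=(a_0,1),\qquad v_k=a_kv_{k-1}+b_kv_{k-2}.
$$

The continued fraction $a_0+\frac{b_1}{a_1+}\cdots\frac{b_d}{a_d}$ is the ratio of continuants $P_d/Q_d$, where we require $Q_d\not\equiv0$. The recursion gives

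$$
\beta_k:=\det(v_{k-1},v_k)=(-1)^kb_1\cdots b_k. \tag{2}
$$

When all $b_k=1$ we write the fraction as $[a_0;a_1,\dots,a_d]$. Then $v_d$ is the first column of $T(a_0)\cdots T(a_d)$, where $T(a)=\begin{pmatrix}a&1\\1&0\end{pmatrix}$. If the $a_k$ are also affine, the fraction is a *ladder* of depth $d$. It is *pole-free* if $Q_d$ has no zero on $\chi$. For $\alpha\neq0$,

$$
\begin{aligned}
\operatorname{diag}(\alpha,1)\,T(a)&=T(\alpha a)\operatorname{diag}(1,\alpha),\\
\operatorname{diag}(1,\alpha)\,T(a)&=T(a/\alpha)\operatorname{diag}(\alpha,1),
\end{aligned}\tag{3}
$$

so a nonzero multiple of a ladder is a ladder of the same depth.

**Definition 1.** (*Required Depth*) A *target* is a function $g=A/B$ with $A,B$ coprime polynomials and $B$ nowhere zero on $\chi$. Let $D_L(g,\delta)$ be the least $d$ such that a linear combination of $L$ pole-free ladders of depth at most $d$ is within $\delta$ of $g$ on $\chi$.

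**Definition 2.** (*Terminating Function*) A rational function is *terminating* if it equals $[F_0;F_1,\dots,F_k]$ for some polynomials $F_i$.

We write $m=\max(\deg A,\deg B)$ and $\Lambda=\log(1/\delta)$. Asymptotics refer to $\delta\to0$. Constants $c,C>0$ may depend on the fixed polynomials, but never on depths or weights.

Consider products of at most $n$ matrices $T(a)$ with $a$ affine. Let $\mathcal M_n$ be the set of their coefficientwise limits. Let $\mathcal V_n$ be the set of limits of scalar multiples of their first columns. Both sets are closed, and

$$
\mathcal M_k\mathcal M_n\subset\mathcal M_{k+n},\qquad \mathcal M_k\mathcal V_n\subset\mathcal V_{k+n}.
$$

The set $\mathcal V_n$ is preserved by rescaling $x$ and, by (3), by $(P,Q)\mapsto(\alpha P,Q)$.

Let $\|F\|$ be the maximum of $|F|$ on the closed unit polydisc in $\mathbb C^p$. If $\deg F\le n$, $R\ge1$, and $E\subset\chi$ has measure $|E|>0$, then

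$$
\|F\|\le\|F(R\,\cdot)\|\le R^n\|F\|,\qquad \|F\|\le (C_p/|E|)^n\sup_E|F|. \tag{4}
$$

The first two inequalities follow from the maximum principle. The third holds with $C_p=4p\,7^p$. It combines the Brudnyi–Ganzburg inequality $\sup_\chi|F|\le(4p/|E|)^n\sup_E|F|$ [6] with Bernstein's univariate bound $\max_{|z|\le1}|F|\le7^n\max_{[0,1]}|F|$, applied in each variable.

Finally, the Mahler measure $\operatorname{Mah}(\phi)$ of $\phi\in\mathbb C[t]$ is the geometric mean of $|\phi|$ on the unit circle. It is multiplicative. If $\deg\phi\le n$, the coefficient of $t^j$ has modulus at most $\binom nj\operatorname{Mah}(\phi)$.

## 4 Ladder Constructions

**Polynomial Rungs.** An arithmetic formula is a binary tree of sums and products whose leaves are variables or real constants.

**Theorem 1.** (Bringmann, Ikenmeyer and Zuiddam [5, Proposition 3.5]) *If $F$ has an arithmetic formula of depth $h$, then $T(F)\in\mathcal M_{45\cdot9^h}$.*

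**Lemma 1.** *Suppose $T(F_i)\in\mathcal M_{n_i}$ for $0\le i\le k$, and the denominator $Q_k$ of $[F_0;F_1,\dots,F_k]$ has no zero on $\chi$. Then this fraction is a uniform limit on $\chi$ of pole-free ladders of depth less than $\sum_i n_i$.*

*Proof.* We have $T(F_0)\cdots T(F_k)\in\mathcal M_{\sum n_i}$. The first columns of the approximating products converge uniformly on $\chi$ to $(P_k,Q_k)$, and $|Q_k|$ is bounded away from zero there. ∎

**Two Ladders.** One subtraction now gives division.

**Theorem 2.** *For every target $g$, the depth $D_2(g,\delta)$ is bounded independently of $\delta$. If $g$ is a linear combination of $L$ pole-free ladders of depth at most $d$, with $d\ge1$, then $D_2(g,\delta)\le(2Ld)^{C_0}$ for an absolute constant $C_0$.*

*Proof.* As $\eta\to0$,

$$
\frac1\eta\Big([0;B]-[0;B(1+\eta A)]\Big)=\frac{A}{B(1+\eta A)}\longrightarrow \frac AB
$$

uniformly on $\chi$. If $A$ and $B$ have formulas of depth $h$, then $B(1+\eta A)$ has one of depth $h+3$ for every $\eta$. Theorem 1 and Lemma 1 give $D_2(g,\delta)\le45\cdot9^{h+3}$. Coprimality was not used.

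For the second claim, treat the partial denominators of the $L$ ladders as variables. Multiplying the matrices $T$ along a balanced tree gives formulas of depth $O(\log 2d)$ for all continuants. Putting the sum over a common denominator then gives $h=O(\log 2Ld)$. After applying Theorem 1, substitute the original affine functions for the variables. The rungs remain affine. ∎

**One Ladder.** The next result, proved in the appendix, evaluates a truncated power series at constant cost per term.

**Proposition 1.** *For any polynomials $F,G$ there is an integer $C$ such that $T(F\cdot S(G))\in\mathcal M_{Cn}$ for all $n\ge1$ and all $S\in\mathbb R[t]$ of degree at most $n$.*

**Corollary 1.** *Every target satisfies $D_1(g,\delta)=O(\Lambda)$. For $g=x_1^2/(1+x_1x_2)$, we have $D_1(g,\delta)=O(\Lambda/\log\Lambda)$.*

*Proof.* Rescale $A$ and $B$ so that $0<B\le1$ on $\chi$. Then $A\sum_{j=0}^n(1-B)^j$ converges geometrically to $g$. Apply Proposition 1 and Lemma 1.

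For the second claim, put $u=x_1x_2$ and $\phi(u)=(e^u-1-u)/u^2$. As in [12, Section 4],

$$
\frac{x_1^2}{1+u}=\big[0;\,-x_2^2\phi(u),\;x_1^2e^{-u}\big].
$$

Indeed, the continuants on the right are $x_1^2e^{-u}$ and $(1+u)e^{-u}$, and the latter is at least $2/e$ on $\chi$. Replacing $\phi(u)$ and $e^{-u}$ by their Taylor polynomials of degree $n$ causes error $O(1/n!)$. By Proposition 1 and Lemma 1, the resulting fraction needs only depth $O(n)$. ∎

## 5 Depth Lower Bounds

We study the *remainders* $r_k=BP_k-AQ_k$. The first is $r_{-1}=B$, and the last measures the error, since $P_d/Q_d-g=r_d/(BQ_d)$. The argument has three steps: i) a common zero of $A$ and $B$ prevents two consecutive remainders from both being small, ii) repeated halving of the ladder turns this into a bound on the last remainder, and iii) rescaling the input reduces every other non-terminating target to the common-zero case.

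**Lemma 2.** *Let $A,B$ be coprime with a common zero $\zeta\in\mathbb C^p$. There is $C$ such that, whenever $r=FA+GB$ and $r'=F'A+G'B$ have degree at most $n$, with $n\ge1$ and $F,G,F',G'$ polynomials,*

$$
|(FG'-F'G)(\zeta)|\le C^n\|r\|\,\|r'\|.
$$

*Proof.* Let $\mathcal O$ be the local ring of $\mathbb C[x]$ at $\zeta$, with maximal ideal $\mathfrak m$, and let $I=(A,B)\subset\mathcal O$.

We claim that $A,B$ are linearly independent over $\mathbb C$ modulo $\mathfrak mI$. A relation would read $(\alpha-u)A+(\alpha'-u')B=0$ with $u,u'\in\mathfrak m$ and constants $\alpha,\alpha'$. If $\alpha\ne0$, then $\alpha-u$ is a unit, so $B$ divides $A$ in $\mathcal O$. An irreducible factor of $B$ vanishing at $\zeta$ then divides $A$. This is impossible, since $A,B$ remain coprime over $\mathbb C$. The case $\alpha'\ne0$ is symmetric.

By Krull's intersection theorem, $\bigcap_s(\mathfrak mI+\mathfrak m^s)=\mathfrak mI$. The span of $A,B$ is finite-dimensional, so they remain independent modulo $\mathfrak mI+\mathfrak m^s$ for some $s$. Choose linear functionals $\lambda,\mu$ on $\mathcal O/(\mathfrak mI+\mathfrak m^s)$ dual to $A,B$. Then

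$$
\lambda(FA+GB)=F(\zeta),\qquad \mu(FA+GB)=G(\zeta).
$$

Each functional is a fixed linear combination of Taylor coefficients at $\zeta$ of order below $s$. Cauchy's estimate and (4) give $|\lambda(r)|,|\mu(r)|\le C'(1+\max_j|\zeta_j|)^n\|r\|$, and likewise for $r'$. The quantity to be bounded is $|\lambda(r)\mu(r')-\lambda(r')\mu(r)|$. ∎

The next lemma is a form of the product inequality of Benítez, Sarantopoulos and Tonge [3]. We include a proof because its dependence on the smaller degree matters.

**Lemma 3.** *If $\deg F\le h$ and $\deg G\le N$, with $h,N\ge1$, then*

$$
\|F\|\,\|G\|\le\big(e(1+N/h)\big)^h\,\|FG\|.
$$

*Proof.* Homogenize $F$ and $G$ to forms of degrees $h$ and $N$ in $p+1$ variables. Maxima are attained on the torus, so all three norms are unchanged. Let $|F|$ and $|G|$ attain their maxima at $z$ and $z'$. Put $\theta=h/(h+N)$ and $z(t)=\theta tz+(1-\theta)z'$, which lies in the polydisc for $|t|=1$.

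The coefficient of $t^h$ in $F(z(t))$ is $\theta^hF(z)$. The constant coefficient of $G(z(t))$ is $(1-\theta)^NG(z')$. Hence

$$
\|FG\|\ge\operatorname{Mah}\big(F(z(t))\big)\operatorname{Mah}\big(G(z(t))\big)\ge\theta^h(1-\theta)^N\|F\|\,\|G\|.
$$

Finally, $\theta^{-1}=1+N/h$ and $(1-\theta)^{-N}\le e^h$. ∎

We allow affine numerators in the halving step, for use in Section 6.

**Lemma 4.** *Let all $a_k,b_k$ be affine, with $b_k\not\equiv0$. Put $n=d+m+1$ and $\pi_k=\|b_1\|\cdots\|b_k\|$, with $\pi_0=1$. If $\gamma>0$ satisfies $\|r_{k-1}\|\,\|r_k\|\ge\gamma\pi_k$ for $0\le k\le d$, then*

$$
\|B\|\,\|r_d\|\ge\gamma e^{-12n}\|Q_d\|.
$$

*Proof.* All remainders are nonzero and have degree at most $n$. Let $N$ be the least power of two with $N\ge n$.

For $-1\le i<j\le d$, induction on $j$ gives $\det(v_i,v_j)=\beta_{i+1}K_{ij}$, where

$$
K_{ii}=0,\qquad K_{i,i+1}=1,\qquad K_{ij}=a_jK_{i,j-1}+b_jK_{i,j-2}.
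$$

Thus $\deg K_{ij}<j-i$ and $K_{-1,d}=Q_d$. For $i<k<j$, Cramer's identity reads

$$
\det(v_i,v_j)\,v_k=\det(v_i,v_k)\,v_j+\det(v_k,v_j)\,v_i.
$$

Apply the map $(P,Q)\mapsto BP-AQ$ and divide by $\beta_{i+1}$. By (2),

$$
K_{ij}\,r_k=K_{ik}\,r_j\pm b_{i+2}\cdots b_{k+1}\,K_{kj}\,r_i. \tag{5}
$$

Define

$$
X_{ij}=\frac{\pi_{i+1}\|K_{ij}\|}{\|r_i\|\,\|r_j\|}.
$$

Suppose $j-i\le h$. Bound the norm of the left side of (5) from below by Lemma 3, and that of the right side from above by the triangle inequality. Multiplying by $\pi_{i+1}/(\|r_i\|\|r_j\|\|r_k\|)$ gives

$$
X_{ij}\le\big(e(1+N/h)\big)^h\,(X_{ik}+X_{kj}).
$$

Let $Y_h=\max_{0<j-i\le h}X_{ij}$. The hypothesis says $Y_1\le1/\gamma$. Splitting each interval at its midpoint gives $Y_h\le2(e(1+N/h))^hY_{h/2}$ for $h=2,4,\dots,N$. Writing $h=N/2^t$, we obtain

$$
\log(\gamma Y_N)\le\log N+N\sum_{t\ge0}\frac{1+(t+1)\log2}{2^t}=\log N+(2+4\log2)N\le12n.
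$$

Since $d+1\le N$, we have $\|Q_d\|/(\|B\|\|r_d\|)=X_{-1,d}\le Y_N$. ∎

**Theorem 3.** (*Liouville Inequality for Ladders*) *Let $A,B$ be coprime with a common complex zero. There is $c>0$ such that*

$$
\|BP-AQ\|\ge c^n\|Q\|\qquad\text{for all }n\ge1\text{ and }(P,Q)\in\mathcal V_n.
$$

*Proof.* Both sides are continuous and homogeneous in $(P,Q)$, and the case $Q=0$ is trivial. We may therefore take $(P,Q)=(P_d,Q_d)$ for a ladder with $d<n$. Apply Lemma 2 to $r_{k-1}$ and $r_k$. The determinant in that lemma is $\pm1$ by (2), so $\|r_{k-1}\|\|r_k\|\ge C^{-(d+m+1)}$. Now apply Lemma 4 with $\pi_k=1$, noting that $d+m+1\le(m+1)n$. ∎

For targets without a common zero, we use Euclid's algorithm on leading forms, as in [7, 15]. The leading form $\bar F$ is the homogeneous part of $F$ of highest degree.

**Definition 3.** (*Reduction*) Start from $(A,B)$. While both entries are nonzero and one leading form divides the other, cancel the latter by subtracting the appropriate homogeneous multiple of the other entry. A pair is *stalled* if both entries are nonzero and neither leading form divides the other.

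Each step lowers a degree, so the reduction ends at some pair $(A',B')$. Each step is a multiplication by a matrix $T(F)T(0)$ or $T(0)T(F)$. Hence

$$
(A,B)^{\mathsf T}=W(A',B')^{\mathsf T},
$$

where $W$ and $W^{-1}$ are products of matrices $T(F)$. If $A'$ or $B'$ is zero, the other is constant by coprimality. Then $(A,B)$ is proportional to the first column of $W$ or $WT(0)$, and $g$ is terminating. Otherwise the final pair is stalled.

**Proposition 2.** *If the reduction of $(A,B)$ ends at a stalled pair, there is $C$ such that*

$$
\|BP-AQ\|\ge e^{-Cn^2}\|Q\|\qquad\text{for all }n\ge1\text{ and }(P,Q)\in\mathcal V_n.
$$

*Proof.* Put $r=BP-AQ$. First suppose that $(A,B)$ itself is stalled. Write $\bar A=HA^*$ and $\bar B=HB^*$ with $H=\gcd(\bar A,\bar B)$. The forms $A^*,B^*$ are coprime and nonconstant. They both vanish at the origin, so Theorem 3 applies to them.

For $R\ge1$, set

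$$
A_R=R^{-\deg A}A(Rx),\qquad B_R=R^{-\deg B}B(Rx),
$$

$$
\tilde P=R^{\deg B-\deg A}P(Rx),\qquad \tilde Q=Q(Rx).
$$

Then $(\tilde P,\tilde Q)\in\mathcal V_n$, and $\|A_R-\bar A\|$ and $\|B_R-\bar B\|$ are $O(1/R)$. Since $B_R\tilde P-A_R\tilde Q=R^{-\deg A}r(Rx)$,

$$
B_RH\,(B^*\tilde P-A^*\tilde Q)=R^{-\deg A}\,\bar B\,r(Rx)+(\bar BA_R-\bar AB_R)\,\tilde Q.
$$

Cauchy's estimate gives $\|B_RH\|\ge\|\bar BH\|>0$. Apply Lemma 3 and Theorem 3 on the left, and (4) on the right. This yields constants $0<c_1\le1\le C_1$, independent of $R$, with

$$
c_1^n\|\tilde Q\|\le C_1R^{n+m}\|r\|+C_1R^{-1}\|\tilde Q\|.
$$

Choose $R=2C_1c_1^{-n}$. Then $\|Q\|\le\|\tilde Q\|\le R^{n+m+1}\|r\|\le e^{Cn^2}\|r\|$.

In general, let $(P',Q')^{\mathsf T}=W^{-1}(P,Q)^{\mathsf T}$. By Theorem 1 this pair lies in $\mathcal V_{n+n_0}$ for a fixed $n_0$. As $\det W=\pm1$, we have $B'P'-A'Q'=\pm r$. The stalled case gives $\|Q'\|\le e^{Cn^2}\|r\|$. Finally, $B'Q=BQ'\pm W_{21}r$, so Lemma 3 gives $\|Q\|\le C^n(\|Q'\|+\|r\|)$. ∎

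If $g$ is terminating, then $(A,B)$ lies in some $\mathcal V_n$ by Theorem 1, and taking $(P,Q)=(A,B)$ would violate this inequality. So the reduction decides whether $g$ is terminating.

**Theorem 4.** (*Classification Theorem*) *Let $g=A/B$ be a target.*

1. *If $g$ is terminating, then $D_1(g,\delta)=O(1)$.*
2. *If $g$ is not terminating, then $c\sqrt\Lambda\le D_1(g,\delta)\le C\Lambda$ for small $\delta$.*
3. *If $A$ and $B$ have a common zero in $\mathbb C^p$, then $D_1(g,\delta)=\Theta(\Lambda)$.*

*Thus the least number of ladders that approximates $g$ arbitrarily well at fixed depth is one if $g$ is terminating, and two otherwise.*

*Proof.* Let $g=[F_0;F_1,\dots,F_k]$. Its continuants are coprime by (2), so $Q_k$ is a constant multiple of $B$. Theorem 1 and Lemma 1 give part 1. The upper bounds in parts 2 and 3 are Corollary 1.

Suppose a ladder of depth $d$ is within $\delta$ of $g$ on a set $E\subset\chi$ of positive measure. Then $|BP_d-AQ_d|\le\delta\|B\|\|Q_d\|$ on $E$, and (4) gives

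$$
\|BP_d-AQ_d\|\le\delta\,(C_p/|E|)^{d+m+1}\|B\|\,\|Q_d\|. \tag{6}
$$

Take $E=\chi$. In part 2, Proposition 2 gives $\delta\ge e^{-C(d+1)^2}$. In part 3, Theorem 3 gives $\delta\ge e^{-C(d+1)}$. The last assertion follows with Theorem 2. ∎

**Remark.** For $p=1$ every target is terminating. For $p\ge2$, part 3 is the generic case: it applies whenever $\bar A$ and $\bar B$ are nonconstant and coprime. Indeed, the projective hypersurfaces $A=0$ and $B=0$ meet in dimension at least $p-2$. Their intersection at infinity has dimension $p-3$ (it is empty when $p=2$), so they also meet in $\mathbb C^p$.

**Limits of Width-Two Programs.** The first column of Cohn's matrix

$$
\begin{pmatrix}1+x_1x_2&x_1^2\\-x_2^2&1-x_1x_2\end{pmatrix}
$$

is stalled. By Proposition 2, this matrix lies in no $\mathcal M_n$. Theorem 1 therefore does not extend to all polynomial matrices of determinant $\pm1$.

## 6 Examples and Variants

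### 6.1 Explicit Targets

The table applies Theorem 4 and Corollary 1. Two ladders handle every row at fixed depth.

| Target | Reason | Depth of one ladder |
|---|---|---|
| Any polynomial | Terminating | $O(1)$ |
| $x_1/(1+x_1x_2)$ | Equals $[0;x_2,x_1]$ | At most $2$ |
| $x_1^2/(1+x_1x_2)$ | Stalled, no common zero | $\Omega(\sqrt\Lambda)$ and $O(\Lambda/\log\Lambda)$ |
| $x_1/(1+x_2)$ | Common zero $(0,-1)$ | $\Theta(\Lambda)$ |
| $1/(1+x_1)+1/(1+x_2)$ | Common zero $(-1,-1)$ | $\Theta(\Lambda)$ |

The third row shows that there are targets strictly between bounded and logarithmic depth. The last row is an additive model of the kind called CoFrNet-D in [16]. A single ladder cannot match it at fixed depth, even though every rung sees all features.

### 6.2 Other Ladder Designs

**Clipped Activations.** To handle poles, [16] replaces $1/z$ by $\sigma(z)=\operatorname{sgn}(z)/\max(|z|,\epsilon)$. A clipped ladder sets $z_d=a_d$ and $z_k=a_k+\sigma(z_{k+1})$, and outputs $z_0$. For $\epsilon\le1$, two clipped ladders of depth one still compute (1) exactly.

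**Proposition 3.** *Let $g=A/B$ be a target for which $A,B$ have a common complex zero. If a scalar multiple of a clipped ladder of depth $d$ is within $\delta$ of $g$ on $\chi$, then $d=\Omega(\Lambda/\log\Lambda)$, uniformly in $\epsilon>0$.*

*Proof.* Fix $x\in\chi$. If $|z_k|\ge\epsilon$ for all $k\ge1$, the output is $[a_0;a_1,\dots,a_d](x)$. Otherwise let $k\ge1$ be least with $|z_k|<\epsilon$. The output is then $[a_0;\dots,a_{k-1}+s](x)$ for some $s\in\{0,\pm1/\epsilon\}$. In either case, the denominator of this ordinary ladder is nonzero at $x$, being a product of nonzero values $z_j$.

There are $3d+1$ possibilities, so one occurs on a set $E$ with $|E|\ge1/(3d+1)$. Theorem 3 and (6) give $\delta\ge e^{-C(d+1)\log(d+2)}$. ∎

**Affine Numerators.** The universal approximation theorem of [16] uses a larger class, in which the $b_k$ are affine. One such fraction represents $x_1/(1+x_2)$ exactly. The separation nevertheless returns in three variables.

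**Proposition 4.** *Let $g=(x_2-x_1^2)/(2+x_3-x_1^3)$. Suppose a continued fraction with affine $a_k,b_k$ and depth $d$ is within $\delta$ of $g$ at every point of $[0,1]^3$ where $Q_d\ne0$. Then $d=\Omega(\Lambda)$.*

*Proof.* We may assume that all $b_k\not\equiv0$, since a zero numerator truncates the fraction. The numerator $A$ and denominator $B$ of $g$ vanish on the curve $\zeta(t)=(t,t^2,t^3-2)$. On this curve, $\partial r_k/\partial x_2=-Q_k$ and $\partial r_k/\partial x_3=P_k$. Put $n=d+4$. For $|t|=1$, Cauchy's estimate and (4) bound these derivatives by $4^n\|r_k\|$. Hence

$$
|\beta_k(\zeta(t))|\le2\cdot16^n\|r_{k-1}\|\,\|r_k\|.
$$

For an affine function $b=w_0+w_1x_1+w_2x_2+w_3x_3$, we have

$$
b(\zeta(t))=(w_0-2w_3)+w_1t+w_2t^2+w_3t^3.
$$

The coefficient bound for the Mahler measure gives $\|b\|\le\sum_j|w_j|\le10\operatorname{Mah}(b\circ\zeta)$. Therefore

$$
\pi_k\le10^k\operatorname{Mah}(\beta_k\circ\zeta)\le2\cdot160^n\|r_{k-1}\|\,\|r_k\|.
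$$

Lemma 4 applies with $\gamma=\frac12\,160^{-n}$. The derivation of (6) did not use unit numerators, so $\delta\ge e^{-Cn}$. ∎

## 7 Discussion

For approximation of rational functions at fixed depth, the hierarchy in the number of ladders has exactly two levels. One ladder reaches the terminating functions. Two ladders reach all targets, and further ladders save at most a polynomial amount of depth. The separation appears only in two or more variables, where the Euclidean algorithm can stall.

Our lower bounds hold for all weights, so no training method can avoid them. The upper bounds concern unclipped ratios of continuants and use weights that may diverge as $\delta\to0$. They do not assert numerical stability or ease of training. With a bound on the weights, additional ladders may help more.

We leave open the exact depth for non-terminating targets whose numerator and denominator have no common complex zero. The simplest case is $x_1^2/(1+x_1x_2)$, for which our bounds are $\sqrt\Lambda$ and $\Lambda/\log\Lambda$.

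## A Proof of Proposition 1

We use a variant of the folding identity for continued fractions [13, 18]. Let $J=T(0)$ and $U(s)=T(s)J=\begin{pmatrix}1&s\\0&1\end{pmatrix}$. Then

$$
J^2=I,\qquad U(s)U(s')=U(s+s'),\qquad T(a)^{-1}=JT(-a)J.
$$

Since $S=\left(\frac{S+1}2\right)^2-\left(\frac{S-1}2\right)^2$ and $T(s)=U(s)J$, it suffices to prove

$$
U\big(\alpha F\,S(G)^2\big)\in\mathcal M_{Cn}\qquad\text{for all }\alpha\in\mathbb R\text{ and }\deg S\le n. \tag{7}
$$

First suppose that $S$ is the upper left entry of $T(c_1)\cdots T(c_n)$, where each $c_i\in\mathbb R[t]$ has degree at most one. Substitute $t=G$. Call the resulting matrix $M$ and its first column $(P,Q)$, so that $P=S(G)$. For any polynomial $s$,

$$
\begin{aligned}
MU(s)M^{-1}&=T(c_1)\cdots T(c_n)\,T(s)\,T(-c_n)\cdots T(-c_1)\,T(0)\\
&=I+(-1)^ns\begin{pmatrix}-PQ&P^2\\-Q^2&PQ\end{pmatrix}.
\end{aligned}
$$

Take $s=(-1)^n\eta\alpha F$. Multiply by $\operatorname{diag}(1/\eta,1)$ on the left and by $\operatorname{diag}(\eta,1)$ on the right. As $\eta\to0$, the result tends to $U(\alpha FP^2)$.

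The number of factors, $2n+2$, is even. By (3), this conjugation therefore only rescales their arguments. Each argument is a multiple of $F$ or an affine function of $G$, so its formula depth is bounded in terms of $F$ and $G$ alone. Theorem 1 puts the conjugated product in $\mathcal M_{Cn}$. This set is closed, which proves (7) for such $S$ and, since $\alpha$ is arbitrary, for their scalar multiples.

It remains to show that these multiples are dense among polynomials of degree at most $n$. We show by induction that scalar multiples of first columns of $T(c_1)\cdots T(c_n)$ are dense among pairs $(S,S_1)$ with $\deg S\le n$ and $\deg S_1\le n-1$. For $n=0$, these pairs are the multiples of $(1,0)$. For $n\ge1$, perturb $S_1$ to have degree exactly $n-1$ and divide:

$$
S=c_1S_1+S_2,\qquad \deg c_1\le1,\quad \deg S_2\le n-2.
$$

Then $(S,S_1)^{\mathsf T}=T(c_1)(S_1,S_2)^{\mathsf T}$, and the inductive hypothesis applies to $(S_1,S_2)$. Since $\mathcal M_{Cn}$ is closed, (7) holds for every $S$. ∎
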